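\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{\textbf{Growth Limits for Hybrid Event-Triggered and Impulsive Control of Systems with Constant Delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast a delayed nonlinearity may grow if the system is to be globally stabilized by held inputs and impulses with a fixed dwell time. Consider fully actuated systems with constant commensurate delays and a growth bound $\omega$, where $\omega(s)/s$ is nondecreasing. If $\int^\infty ds/\omega(s)=\infty$, then periodic resets whose period divides the delays are globally stabilizing. If the integral converges, we construct a time-varying scalar system in this class that cannot be globally stabilized with any dwell time. For the time-invariant system $\dot x(t)=bx(t-r)\ln^p(e+|x(t-r)|)+u(t)$, with $b\neq0$ and $p\geq 0$, global stabilization with a dwell time is possible if and only if $p\leq1$. For $p>1$, its best dwell time over initial functions of norm at most $R$ is $(\ln R)^{1-p+o(1)}$ as $R\to\infty$. The impossibility results allow inputs and impulses of any size, chosen with full knowledge of the system and of the initial function.
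\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

An event-triggered controller holds its input constant until a rule based on the state calls for an update~\cite{Tabuada}. Any device that implements it needs some time between two updates. One would therefore like a \emph{dwell time}, that is, a positive lower bound on the inter-execution times that is the same for all initial conditions.

State delays make this difficult. Zhang and Gharesifard~\cite{ZG} showed that the usual relative triggering rule exhibits Zeno behavior already for a scalar linear delay equation. Their remedy, called Hybrid-EI, prescribes a dwell time and applies an impulse whenever the rule fires too early. It gives global asymptotic stability under a Razumikhin-type input-to-state stability (ISS) assumption, provided the impulses compensate for a growth estimate $\mathrm D^+V\leq\bar cV$ on a Lyapunov function. For quadratic $V$, this estimate is a linear growth condition. Related results also restrict either the growth or the initial data. Pepe and Fridman~\cite{PF} proved that fast sampling preserves global exponential stability of globally Lipschitz delay systems, while the sample-and-hold theory for general nonlinear delay systems~\cite{Pepe} is semiglobal and practical. The triggering rules of~\cite{ZGB,ZGB2} cover locally Lipschitz systems, but their lower bound on the inter-execution times depends on the initial function. The more recent Halanay-type design~\cite{Zhang,JZ} concerns linear systems. All these conditions are sufficient ones. They do not tell whether linear growth is needed, or how the dwell time must shrink when the initial function is large.

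Growth barriers are known in other parts of control theory. For sampled-data control of ordinary differential equations, they can be caused by noise or by model uncertainty~\cite{Guo}. For semilinear wave and heat equations, logarithmic growth restrictions come from blow-up away from the control region~\cite{Zuazua,FZ}. Neither cause is present in the equation
\[
\dot x(t)=F(x(t-r))+u(t)
\]
with known $F$ and $r$. Its solutions exist for all time, a continuous feedback stabilizes it, and an impulse can move $x(t)$ anywhere. Without the delay, one impulse would solve the stabilization problem. We show that a barrier exists nevertheless, and that it lies at the growth rate $s\ln s$ on the scale $s\ln^ps$.

The paper makes three contributions. First, for fully actuated systems with constant commensurate delays, we replace the growth estimate of~\cite{ZG} by the Osgood condition $\int^\infty ds/\omega(s)=\infty$ on a growth bound $\omega$, provided the impulses reset the state and the dwell time divides the delays (Theorem~\ref{Th.pos}). This part adapts a classical argument on successive approximations~\cite{Wintner}. Secondly, we show that this condition is exact for the class. Whenever it fails, some time-varying scalar system with the same growth bound defeats every choice of update times, held inputs and impulses with a dwell time (Theorem~\ref{Th.osgood}). Lastly, our main result proves the same impossibility for the time-invariant equation above, whenever $F'$ does not vanish, satisfies a doubling condition, and grows at least like $\ln^p|x|$ with $p>1$ (Theorem~\ref{Th.main}). For $F(x)=bx\ln^p(e+|x|)$, it also gives the exact exponent of the optimal semiglobal dwell time (Corollary~\ref{Cor}). All our counterexamples satisfy the ISS assumption of~\cite{ZG}. We know of no earlier necessary growth condition for this control problem.

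\section{Preliminaries}\label{Sec2}

We write $\mathbb R^+=[0,\infty)$, $\|\cdot\|$ for the Euclidean norm, and $|E|$ for the Lebesgue measure of a set $E\subset\mathbb R$. The space $\mathcal{PC}_\tau$ consists of the piecewise right continuous functions $\varphi:[-\tau,0]\to\mathbb R^n$, with the supremum norm $\|\varphi\|_\tau$. As usual, $x_t(s)=x(t+s)$ for $s\in[-\tau,0]$, and $\mathcal K_\infty$ is the class of increasing homeomorphisms of $\mathbb R^+$. A closed-loop system is globally asymptotically stable (GAS) if, for every initial time, its zero solution is stable and all its solutions tend to zero.

We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\dot x(t)=f(t,x_t)+Bu_i,\quad t\in[t_i,t_{i+1}),\\
x(t_i)=x(t_i^-)+Bw_i,\quad i\geq0,
\end{array}\right.
\end{equation}
with $x(t_0+s)=\varphi(s)$ for $s\in[-\tau,0)$ and the convention $x(t_0^-)=\varphi(0)$. As in~\cite{ZG}, we assume the standard conditions for existence, uniqueness and continuation of solutions~\cite{BL}. The scalar systems in our counterexamples are solved for all time by the method of steps.

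\begin{definition}
A \emph{hybrid input with dwell time} $h>0$ is a sequence $(t_i,u_i,w_i)_{i\geq0}$ of update times, held inputs and impulses with $t_{i+1}-t_i\geq h$. If the sequence is finite, the last input is held forever.
\end{definition}

No bound is imposed on $u_i$ or $w_i$, and the sequence may depend on $\varphi$ in any way. A statement about all hybrid inputs thus covers every periodic, self-triggered or event-triggered strategy of the form~\eqref{sys} with dwell time $h$.

We next recall the strategy of~\cite{ZG}. Let $k$ be a continuous feedback law with $k(0)=0$.

\begin{assumption}\label{A1}
There are a locally Lipschitz function $V$, functions $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$, and constants $q>1$, $c>0$ such that $\alpha_1(\|x\|)\leq V(t,x)\leq\alpha_2(\|x\|)$ and the upper right derivative of $V$ along $\dot x=f(t,x_t)+Bk(x+\mathbf e)$ satisfies
\[
\mathrm D^+V(t,x(t))\leq-cV(t,x(t))+\chi(\|\mathbf e\|)
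\]
whenever
\begin{equation}\label{raz}
V(t+s,x(t+s))\leq qV(t,x(t))\quad\text{for all }s\in[-\tau,0].
\end{equation}
\end{assumption}

Fix $\sigma\in(0,c)$, $h>0$ and an impulse law $g$. Hybrid-EI uses $w_0=0$ and $u_i=k(x(t_i))$, and computes
\[
\bar t_{i+1}=\inf\{t\geq t_i\mid\chi(\|x(t_i)-x(t)\|)=\sigma\alpha_1(\|x(t)\|)\}.
\]
If $\bar t_{i+1}>t_i+h$, it sets $t_{i+1}=\bar t_{i+1}$ and $w_{i+1}=0$. Otherwise it takes an \emph{impulse step}, with $t_{i+1}=t_i+h$ and $w_{i+1}=g(x(t_{i+1}^-))$.

\begin{theorem}[{\cite[Theorem 2]{ZG}}]\label{Th.ZG}
Let Assumption~\ref{A1} hold. Suppose there are constants $\bar c,\rho>0$ such that, in every impulse step,
\begin{itemize}
\item[(i)] $\mathrm D^+V\leq\bar cV$ on $[t_i,t_{i+1})$ whenever~\eqref{raz} holds;
\item[(ii)] the impulse multiplies $V$ by at most $\rho$;
\item[(iii)] $q>1/\rho>e^{\bar ch}$.
\end{itemize}
Then system~\eqref{sys} under Hybrid-EI is GAS.
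\end{theorem}

To measure how far condition (i) can be relaxed, we call $\omega:\mathbb R^+\to\mathbb R^+$ a \emph{growth function} if it is locally Lipschitz, $\omega(0)=0$, and $\omega(s)/s$ is positive and nondecreasing on $(0,\infty)$. For $R>0$, let $\psi(\cdot,R)$ solve $\psi'=\omega(\psi)$ with $\psi(0,R)=R$. This solution exists up to the time
\[
T(R)=\int_R^\infty\frac{ds}{\omega(s)}\in(0,\infty],
\]
and $\psi(h,R)\to0$ as $R\to0$ for each fixed $h$. The \emph{Osgood condition} is $T\equiv\infty$.

\section{Growth Limits for Hybrid Control}\label{Sec3}

Subsection~\ref{Sub.A} stabilizes a class of systems under the Osgood condition, and Subsection~\ref{Sub.B} shows that the condition cannot be weakened for that class. Subsection~\ref{Sub.C} treats time-invariant systems, which need a different argument.

\subsection{Stabilization under the Osgood Condition}\label{Sub.A}

\begin{assumption}\label{A2}
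The matrix $B$ has rank $n$, $\tau=Lr$ for some $r>0$ and a positive integer $L$, and there is a growth function $\omega$ such that
\[
\|f(t,\phi)\|\leq\omega\Big(\max_{l=0,\dots,L}\|\phi(-lr)\|\Big)\quad\text{for all }t\geq0,\ \phi\in\mathcal{PC}_\tau.
\]
\end{assumption}

By \emph{periodic resets} we mean the hybrid input with $t_i=t_0+ih$, $u_i=0$ and $Bw_i=-x(t_i^-)$.

\begin{theorem}\label{Th.pos}
Let Assumption~\ref{A2} hold, and let $h=r/N$ for a positive integer $N$.
\begin{itemize}
\item[(a)] If $h<T(R)$ and $\|\varphi\|_\tau\leq R$, then the solution under periodic resets satisfies $\|x(t)\|\leq\psi(h,R)$ for all $t\geq t_0$, and tends to zero.
\item[(b)] If $T\equiv\infty$, then system~\eqref{sys} under periodic resets is GAS. If Assumption~\ref{A1} also holds, then it is GAS under Hybrid-EI with $Bg(x)=-x$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $z_i(s)=\|x(t_0+ih+s)\|$ for $s\in[0,h)$ and $i\geq-LN$. For $i\geq0$,
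\begin{equation}\label{picard}
z_i(s)\leq\int_0^s\omega\Big(\max_{l=0,\dots,L}z_{i-lN}(s')\Big)ds'.
\end{equation}
We claim that $z_i\leq\psi(\cdot,R)$ for all $i$. This is clear for $i<0$. Let $i\geq0$ and suppose it holds for all smaller indices. We have $z_i(0)=0$, and as long as $z_i\leq\psi(\cdot,R)$, inequality~\eqref{picard} gives $z_i\leq\psi(\cdot,R)-R$. So $z_i$ never reaches $\psi(\cdot,R)$, which proves the claim and global existence.

Let $\Lambda=\omega(\psi(h,R))/\psi(h,R)$. Then $\omega(z)\leq\Lambda z$ for $z\leq\psi(h,R)$, and Gronwall's inequality turns~\eqref{picard} into
\[
z_i(s)\leq\Lambda e^{\Lambda h}\int_0^s\max_{l=1,\dots,L}z_{i-lN}(s')\,ds'.
\]
Induction on $j\geq 0$ gives $z_i(s)\leq\psi(h,R)(\Lambda e^{\Lambda h}s)^j/j!$ for all $i\geq(j-1)LN$. Hence $x(t)\to0$.

(b) The first assertion follows from (a). Under Hybrid-EI, until the first impulse step begins, we have $\mathrm D^+V\leq-(c-\sigma)V$ whenever~\eqref{raz} holds. During this period, the standard Razumikhin estimate used in~\cite{ZG} gives
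\[
V(t,x(t))\leq\alpha_2(\|\varphi\|_\tau)e^{-\lambda_0(t-t_0)},\qquad\lambda_0=\min\{c-\sigma,\tau^{-1}\ln q\}.
\]
This settles the solutions without impulse steps. Suppose the first impulse step begins at $t_i$, and set
\[
R_1=\alpha_1^{-1}(\alpha_2(\|\varphi\|_\tau)),\qquad R_2=R_1+h\max_{\|z\|\leq R_1}\|Bk(z)\|.
\]
On $[t_i,t_i+h)$ we have $\|x_t\|_\tau\leq R_2+\int_{t_i}^t\omega(\|x_s\|_\tau)ds$, so $\|x_t\|_\tau\leq\psi(h,R_2)$ by comparison. After the impulse, $x(t_{i+1})=0$. Therefore $u_{i+1}=0$ and $\bar t_{i+2}=t_{i+1}$, and the next step is again an impulse step. From $t_{i+1}$ on, Hybrid-EI thus coincides with periodic resets. By (a), the solution tends to zero and is bounded by $\psi(h,\psi(h,R_2))$. This bound tends to zero with $\|\varphi\|_\tau$.
\end{proof}

\subsection{Necessity of the Osgood Condition}\label{Sub.B}

Resets are a crude use of the available control. One might expect to do better by adapting the update times to the solution, or by using the held input to cancel the delayed term. The next theorem shows that, over the class in Assumption~\ref{A2}, this does not enlarge the set of admissible growth functions.

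\begin{theorem}\label{Th.osgood}
Let $r,R>0$, and let $\omega$ be a growth function with $T(R)<\infty$. There is a $C^\infty$ function $a:\mathbb R^+\to[0,1]$ such that the scalar system~\eqref{sys} with
\begin{equation}\label{tv}
f(t,x_t)=a(t)\,\omega(|x(t-r)|),\qquad B=1,
\end{equation}
has the following properties.
\begin{itemize}
\item[(a)] If $\min\{h,r\}>2^{17}T(R/2)$, $t_0=0$ and $\varphi\equiv R$, then the solution is unbounded for every hybrid input with dwell time $h$.
\item[(b)] For every $h>0$ there is an integer $j_0\geq 0$ such that the same conclusion holds for $t_0=j_0r$ and $\varphi\equiv2^{j_0}R$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $M_j=2^jR$ and $\delta_j=2^{12}M_j/\omega(M_j)$. The sequence $\delta_j$ is nonincreasing, and $\delta_j\leq2^{13}\int_{M_j/2}^{M_j}ds/\omega(s)$. Put $d_0=\delta_0$. Let $d_{j+1}=d_j/2$ if $d_j/2\geq\delta_{j+1}$, and $d_{j+1}=d_j$ otherwise. Then $d_j\geq\delta_j$ and $d_{j+1}\leq d_j/2+\delta_{j+1}$, so
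\begin{equation}\label{sumd}
\sum_{j\geq0}d_j\leq2\sum_{j\geq0}\delta_j\leq2^{14}T(R/2).
\end{equation}
Set $o_0=0$ and $o_{j+1}=o_j+d_j/4$. For $l\in\mathbb Z$, we call $o_j+ld_j+(0,d_j/4)$ a \emph{$j$-pulse} and $o_j+ld_j+[d_j/4,d_j]$ a \emph{$j$-gap}. Every $j$-gap contains exactly $d_j/d_{j+1}$ of the $(j+1)$-pulses.

On each $j$-pulse contained in $(0,r)$, let $s\mapsto a(jr+s)$ be a smooth, compactly supported function with values in $[0,1]$ that equals $1$ on three quarters of the pulse. Let $a(jr+s)=0$ for all other $s\in[0,r]$.

Fix $t_0=j_0r$, $\varphi\equiv M_{j_0}$ and a hybrid input with dwell time $h$. On $W=(0,\min\{h,r\})$ define $x_j(s)=x((j-1)r+s)$ for $j\geq j_0$. A $j$-pulse is \emph{live} if it lies in $W$ and $|x_j|\geq M_j$ on at least half of it. On such a pulse $I$,
\begin{equation}\label{push}
\int_Ia(jr+s)\,\omega(|x_j(s)|)\,ds\geq\frac{d_j}{16}\,\omega(M_j)\geq256M_j.
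\end{equation}
Let $Q_j$ be the number of live $j$-pulses. We claim that
\begin{equation}\label{live}
d_{j+1}Q_{j+1}\geq d_j(Q_j-6).
\end{equation}

There is at most one $s\in W$ for which $jr+s$ is an update time. Remove it, and let $W'$ be one of the remaining open intervals. On $W'$, the function $x_{j+1}$ is continuous and $x_{j+1}'(s)=a(jr+s)\omega(|x_j(s)|)+u$ with a constant $u$.

Call a $j$-gap in $W'$ \emph{spoiled} if it contains a $(j+1)$-pulse that is not live. On a spoiled gap, $x_{j+1}$ is affine with slope $u$, and $|x_{j+1}|<2M_j$ on a set of measure at least $d_{j+1}/8\geq d_j/16$. Hence $|u|\leq64M_j/d_j$ if a spoiled gap exists.

Suppose two spoiled gaps in $W'$ are separated by $l\geq1$ of the $j$-pulses, all of them live. Choose points $s<s'$, one in each gap, at which $|x_{j+1}|<2M_j$. Since $s'-s\leq2ld_j$, inequality~\eqref{push} yields
\[
4M_j>x_{j+1}(s')-x_{j+1}(s)\geq256lM_j-128lM_j,
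\]
which is impossible. So between any two spoiled gaps in $W'$ there is a $j$-pulse that is not live. It follows that the number of unspoiled gaps in $W'$ is at least the number of live $j$-pulses lying between gaps contained in $W'$.

A live $j$-pulse is missed by this count only if its union with the two adjacent gaps contains an endpoint of $W$ or the removed point. Each of these three points lies in at most two such unions. Thus there are at least $Q_j-6$ unspoiled gaps, and~\eqref{live} follows.

Since $d_{j_0}Q_{j_0}\geq|W|-2d_{j_0}$, we obtain
\[
d_jQ_j\geq|W|-8\sum_{l\geq j_0}d_l\quad\text{for all }j\geq j_0.
\]
By~\eqref{sumd}, the right-hand side is positive in the setting of (a), and also for any $h>0$ once $j_0$ is large. Then a live $j$-pulse exists for every $j\geq j_0$, and $\sup_W|x_j|\geq2^jR$.
\end{proof}

\subsection{Time-Invariant Systems}\label{Sub.C}

The coefficient in~\eqref{tv} oscillates faster and faster, which prevents a held input from cancelling the delayed term. We now show that no such construction is needed once the growth exceeds $s\ln s$ by a power of the logarithm. Consider the scalar system~\eqref{sys} with
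\begin{equation}\label{ti}
f(t,x_t)=F(x(t-r)),\qquad B=1,\qquad t_0=0.
\end{equation}

\begin{assumption}\label{A3}
The function $F$ is $C^1$ and $F(0)=0$. There are constants $p>1$, $D\geq1$ and a nondecreasing function $\ell:\mathbb R^+\to[1,\infty)$ such that
\[
D^{-1}\ell(|z|)\leq|F'(z)|\leq D\ell(|z|),\qquad\ell(2s)\leq D\ell(s)
\]
for all $z\in\mathbb R$ and $s\geq0$, and $\ell(s)\geq\ln^ps$ for $s\geq1$.
\end{assumption}

Examples are $F(z)=\pm z\ln^p(e+|z|)$ with $p>1$, and $F(z)=\pm(z+z^3)$.

\begin{theorem}\label{Th.main}
Let Assumption~\ref{A3} hold, and let $0<\mu<p-1$. There is $A_0>1$ with the following property. Suppose $A\geq A_0$, $h\geq(\ln A)^{-\mu}$, and $\varphi\in C^1([-r,0])$ satisfies $|\varphi'|\geq A$ everywhere. Then, for every hybrid input with dwell time $h$, the solution of system~\eqref{sys} with~\eqref{ti} satisfies
\[
\limsup_{t\to\infty}\frac{\ln|x(t)|}{t}\geq\frac1r.
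\]
In particular, for every $h>0$ there is an initial function whose solution is unbounded under all hybrid inputs with dwell time $h$.
\end{theorem}

The proof follows the set on which $|\dot x|$ is large from one delay interval to the next, and shows that the controller cannot remove all of it. We first set up the notation.

Fix a hybrid input with dwell time $h$, an initial function $\varphi\in C^1$ whose derivative has no zeros, and an interval $W=(0,w)$ with $w\leq\min\{h,r,1\}$. For $j\geq0$ and $s\in W$, put $x_j(s)=x((j-1)r+s)$. Let $K_j$ be the set of $s\in W$ for which $(j-1)r+s$ is an update time. It has at most one element, and it is empty for $j\leq0$.

Since $F$ is a bijection of $\mathbb R$, we may write the held input at time $(j-1)r+s$ as $-F(\zeta_j(s))$ for $j\geq1$. The function $\zeta_j$ is constant apart from a possible jump at $K_j$. Define
\[
v_0=x_0',\qquad v_{j+1}=F(x_j)-F(\zeta_{j+1}).
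\]
Outside $K_{j-1}\cup K_j$, the function $v_j$ is continuous and equals $x_j'$.

The set $K_{j-1}\cup K_j\cup K_{j+1}$ has at most three points and cuts $W$ into at most four intervals. At two zeros of $v_{j+1}$ in one of these intervals, $x_j$ takes the same value, so $v_j$ vanishes between them. Thus $v_{j+1}$ has at most seven more zeros than $v_j$, and $v_j$ has at most $7j$ zeros.

For an open interval $J\subset W$, a \emph{$j$-arc} of $J$ is a component of
\[
J\setminus\big(K_{j-1}\cup K_j\cup K_{j+1}\cup\{v_j=0\}\big).
\]
There are at most $7j+4$ of them. On a $j$-arc, $\zeta=\zeta_{j+1}$ is constant, the function $X=x_j-\zeta$ has derivative $v_j$, and both $X$ and $v_{j+1}$ are strictly monotone. With $C=4D^4$, we also have
\begin{equation}\label{twosided}
C^{-1}|X|\,\ell(|\zeta|+|X|)\leq|v_{j+1}|\leq C|X|\,\ell(|\zeta|+|X|).
\end{equation}
The upper bound is the mean value theorem. For the lower bound, let $M=\max\{|x_j|,|\zeta|\}$. On a quarter of the segment from $\zeta$ to $x_j$, all points have modulus at least $M/2$. Moreover $F'$ has constant sign, and $\ell(|\zeta|+|X|)\leq\ell(4M)\leq D^3\ell(M/2)$.

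Finally, write
\[
S_j(J,\theta)=\big|\{s\in J\mid|v_j(s)|<\theta\}\big|.
\]

\begin{lemma}\label{Lem}
Let Assumption~\ref{A3} hold, and let $\eta>0$ satisfy $\nu:=p-1-3\eta>0$. There is $y_*$, depending only on $D$, $p$ and $\eta$, with the following property. Let $y\geq y_*$, $m=\lceil y^{1+\eta}\rceil$ and $0\leq j_0\leq m$. Among any three disjoint open intervals in $W$, there is one, $J$, such that
\[
S_{j_0+m}(J,e^m)\leq S_{j_0}(J,e^y)+y^{-\nu}.
\]
\end{lemma}

\begin{proof}
Throughout, $y$ is large, $\varepsilon=m^{-p-2}$, and $j$ ranges over $j_0\leq j<j_0+m$. For each such $j$, an interval has at most $14m$ $j$-arcs. Implied constants depend only on $D$, $p$ and $\eta$.

We will choose $J$ and positive thresholds with $\theta_{j_0}\leq e^y$ and $\theta_{j_0+m}\geq e^m$. For a $j$-arc $\Gamma$ of $J$, let
\[
E=\{s\in\Gamma\mid|v_{j+1}(s)|<\theta_{j+1}\},
\]
and call $|E\cap\{|v_j|\geq\theta_j\}|$ the \emph{loss} of $\Gamma$. The difference $S_{j+1}(J,\theta_{j+1})-S_j(J,\theta_j)$ is at most the sum of the losses of the $j$-arcs. So it suffices to bound the total loss, over all $j$, by $y^{-\nu}$.

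Suppose that some $\kappa>0$ satisfies
\begin{equation}\label{step}
\theta_{j+1}\leq C^{-1}\kappa\theta_j\,\ell(|\zeta|+\kappa\theta_j).
\end{equation}
Then~\eqref{twosided} and the monotonicity of $X$ give
\begin{equation}\label{loss}
|X|<\kappa\theta_j\ \text{ on }E,\qquad\int_E|v_j|\leq2\kappa\theta_j,\qquad\text{loss of }\Gamma\leq2\kappa.
\end{equation}

Label the three intervals $J^-,J^0,J^+$ from left to right, and define the nonnegative numbers
\[
\gamma_j=\max_{J^0}\ln\ell(|\zeta_{j+1}|),\qquad\gamma_j^\pm=\min_{J^\pm}\ln\ell(|\zeta_{j+1}|).
\]
Because $\zeta_{j+1}$ jumps at most once, any value it takes on $J^0$ is taken on all of $J^-$ or on all of $J^+$. Hence $\gamma_j\leq\gamma_j^-+\gamma_j^+$. We distinguish large and moderate held inputs.

\underline{Case I:} $\sum_j\gamma_j\geq2m\ln^2m$. By symmetry we may assume $\sum_j\gamma_j^+\geq m\ln^2m$. Take $J=J^+$, $\theta_{j_0}=e^y$ and $\theta_{j+1}=C^{-1}\varepsilon e^{\gamma_j^+}\theta_j$. Then
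\[
\ln\theta_{j_0+m}\geq m\ln^2m-m\ln(C/\varepsilon)\geq m.
\]
Inequality~\eqref{step} holds with $\kappa=\varepsilon$, so the total loss is at most $28m^2\varepsilon=28m^{-p}\leq y^{-\nu}$.

\underline{Case II:} $\sum_j\gamma_j<2m\ln^2m$. Take $J=J^0$ and
\[
\theta_j=e^{\xi+j-j_0},\qquad\Theta_j=\theta_j/\varepsilon\qquad(j_0\leq j\leq j_0+m),
\]
where $\xi\in[y/2,y]$ will be chosen at the end. We discard the finitely many $\xi$ for which, for some $j$, either $|v_j|=\Theta_j$ or $|v_{j+1}|=\Theta_{j+1}$ at a point of $J$ outside the $j$-arcs.

Put $\lambda=eC(4/y)^p\leq1/2$. Since $\lambda\theta_j\geq e^{y/4}$, we have $\ell(\lambda\theta_j)\geq(y/4)^p$, and~\eqref{step} holds with $\kappa=\lambda$. Every arc therefore has loss at most $2\lambda$. We call an arc \emph{costly} if its loss exceeds $2\varepsilon$, and we will show that few arcs are costly. On a costly arc, $|E|>2\varepsilon$ and $\int_E|v_j|\leq\theta_j$ by~\eqref{loss}. Hence it contains a point $s^*$ with
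\begin{equation}\label{slow}
|v_j(s^*)|<\Theta_j,\qquad|X(s^*)|<\theta_j.
\end{equation}

Let $j_1$ be the first $j$ with $\ell(\varepsilon\theta_j)\geq eC/\varepsilon$, and let $j_1=j_0+m$ if there is none. For $j\geq j_1$, inequality~\eqref{step} holds with $\kappa=\varepsilon$, so no $j$-arc is costly.

On a $j$-arc, call a value of $X$ \emph{low} if $|X|<\varepsilon e^{-\gamma_j}\theta_j$, and \emph{high} if $|X|>3C\Theta_j$. Note that $\ell(s+s')\leq D\ell(s)\ell(s')$. For $j<j_1$, inequality~\eqref{twosided} thus gives
\begin{equation}\label{lowhigh}
\begin{aligned}
X\text{ low}&\ \Longrightarrow\ |v_{j+1}|\leq eDC^2\theta_j<\Theta_{j+1},\\
X\text{ high}&\ \Longrightarrow\ |v_{j+1}|>3\Theta_j>\Theta_{j+1}.
\end{aligned}
\end{equation}
A $j$-arc is \emph{regular} if its endpoints lie in $J\setminus(K_{j-1}\cup K_j\cup K_{j+1})$ and the limit of $X$ at each endpoint is either low or high. On a regular arc, $v_j$ tends to zero at both endpoints. Let $I_j$ be the number of $j$-arcs that are not regular.

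For $j_0<j\leq j_0+m$, let $N_j(U)$ be the number of points of a set $U\subset J$ at which $|v_j|=\Theta_j$. Monotonicity gives $N_{j+1}(\Gamma)\leq2$ for each $j$-arc $\Gamma$, so all the numbers $N_j(J)$ are at most $28m$. We claim that, for $j_0<j<j_1$, each regular $j$-arc satisfies
\begin{equation}\label{count}
N_j(\Gamma)-N_{j+1}(\Gamma)\geq
\begin{cases}1&\text{if $\Gamma$ is costly},\\0&\text{otherwise.}\end{cases}
\end{equation}
Since $|\Gamma|\leq1$, any subinterval on which $X$ changes by more than $\Theta_j$ contains a point where $|v_j|>\Theta_j$. We use this fact and~\eqref{lowhigh} in each of the four possible situations.
\begin{itemize}
\item \emph{Both endpoints are low.} Then $X$ is low on $\Gamma$, so $N_{j+1}(\Gamma)=0$. Also $\int_\Gamma|v_j|\leq2\varepsilon\theta_j$, so $\Gamma$ is not costly.
\item \emph{Both are high, with the same sign.} Then $X$ is high on $\Gamma$. Hence $N_{j+1}(\Gamma)=0$ and $E$ is empty.
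\item \emph{One is low and one is high.} The monotone function $v_{j+1}$ has an end value in $(-\Theta_{j+1},\Theta_{j+1})$, so $N_{j+1}(\Gamma)\leq1$. The function $|v_j|$ vanishes at both ends and exceeds $\Theta_j$ somewhere, so $N_j(\Gamma)\geq2$.
\item \emph{Both are high, with opposite signs.} As before, $N_j(\Gamma)\geq2\geq N_{j+1}(\Gamma)$. If $\Gamma$ is costly, then by~\eqref{slow} the function $|v_j|$ is below $\Theta_j$ at $s^*$ and exceeds $\Theta_j$ somewhere on each side of $s^*$. Then $N_j(\Gamma)\geq4$.
\end{itemize}
This proves~\eqref{count}. On the remaining arcs, its left-hand side is at least $-2$. So for $j_0<j<j_1$, the number of costly $j$-arcs is at most $N_j(J)-N_{j+1}(J)+3I_j$. The differences telescope. Counting all $j_0$-arcs as costly, we find that the total number of costly arcs is at most
\begin{equation}\label{costly}
42m+3\sum_jI_j.
\end{equation}

It remains to choose $\xi$. The arcs and the end values of $X$ do not depend on $\xi$. At most eight $j$-arcs have an endpoint at an end of $J$ or in $K_{j-1}\cup K_j\cup K_{j+1}$. A given end value is neither low nor high only when $\xi$ lies in an interval of length $\gamma_j+\ln(3C/\varepsilon^2)$. The mean of $\sum_jI_j$ over $\xi\in[y/2,y]$ is therefore at most
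\[
8m+\frac{56m}{y}\sum_j\big(\gamma_j+\ln(3C/\varepsilon^2)\big)=O\Big(\frac{m^2\ln^2m}{y}\Big).
\]
Choose a value of $\xi$, not among those discarded, at which $\sum_jI_j$ is at most its mean. By~\eqref{costly}, the total loss is at most
\[
28m^2\varepsilon+2\lambda\cdot O\Big(\frac{m^2\ln^2m}{y}\Big)=O\big(y^{1+2\eta-p}\ln^2y\big)=O\big(y^{-\nu-\eta}\ln^2y\big),
\]
which is at most $y^{-\nu}$ for large $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.main}]
Choose $\eta>0$ with $\nu=p-1-3\eta>\mu$. Let
\[
y_0=\ln A,\qquad y_{l+1}=\lceil y_l^{1+\eta}\rceil,\qquad n_0=0,\qquad n_{l+1}=n_l+y_{l+1}.
\]
We take $A_0$ so large that, for $A\geq A_0$, we have $y_0\geq y_*$, $y_0^\eta\geq2$, $y_0^{-\mu}\leq\min\{r,1\}$, and
\begin{equation}\label{small}
\sum_{l\geq0}2^{(l+4)^2}y_l^{-(\nu-\mu)}\leq\frac14.
\end{equation}
This is possible because $y_l\geq y_0^{(1+\eta)^l}$. Then $n_l\leq2y_l\leq y_{l+1}$, and $W=(0,y_0^{-\mu})$ has length at most $\min\{h,r,1\}$.

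We construct open intervals $W=W_0\supset W_1\supset\cdots$ and control the proportions
\[
\beta_l=S_{n_l}(W_l,e^{y_l})/|W_l|.
\]
The hypothesis on $\varphi$ gives $\beta_0=0$. Given $W_l$, divide it into $P=2^{l+4}$ equal intervals, and keep the three on which $S_{n_l}(\cdot,e^{y_l})$ is smallest. If $\beta\leq1$ is the largest of the three corresponding proportions, then $(P-2)\beta\leq P\beta_l$, so $\beta\leq\beta_l+2/P$. Lemma~\ref{Lem}, with $y=y_l$ and $j_0=n_l$, selects one of the three, which we call $W_{l+1}$. Since $|W_{l+1}|\geq2^{-(l+4)^2}y_0^{-\mu}$, we get
\[
\beta_{l+1}\leq\beta_l+2^{-l-3}+2^{(l+4)^2}y_l^{-(\nu-\mu)}.
\]
By~\eqref{small}, $\beta_l\leq1/2$ for all $l$.

Thus $\int_{W_l}|v_{n_l}|\geq e^{y_l}|W_l|/2$. The function $x_{n_l}$ is monotone on each of the at most $7n_l+4$ arcs of $W_l$, so
\[
\sup_{W_l}|x_{n_l}|\geq\frac{e^{y_l}|W_l|}{4(7n_l+4)}.
\]
These values of $x$ are taken at times between $(n_l-1)r$ and $n_lr$. Since $n_l/y_l\to1$ and $\ln|W_l|=o(y_l)$, the theorem follows.
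\end{proof}

\begin{remark}
Counting zeros is a classical tool for delay equations with monotone feedback~\cite{MPS}, and our bound on the number of arcs is of that kind. Used alone, it would charge a loss of order $y^{-p}$ to each of about $m^2$ arcs, which is useful only for $p>2$. Inequality~\eqref{count} is what reaches every $p>1$: a regular arc can cause an appreciable loss only by using up a level crossing of $|\dot x|$.
\end{remark}

\section{An Illustrative Example}\label{Sec4}

We apply the results to the scalar system
\begin{equation}\label{ex}
\left\{\begin{array}{l}
\dot x(t)=b\,x(t-r)\ln^p\big(e+|x(t-r)|\big)+u_i,\quad t\in[t_i,t_{i+1}),\\
x(t_i)=x(t_i^-)+w_i,
\end{array}\right.
\end{equation}
where $b\neq0$, $r>0$ and $p\geq0$. The example in~\cite{ZG} is the case $p=0$, $b=-0.1$, $r=16$. Assumption~\ref{A2} holds with $\omega(s)=|b|s\ln^p(e+s)$.

\subsection{Verification of the ISS Assumption}\label{Sub.ISS}

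Every scalar system with $B=1$ and $|f(t,\phi)|\leq\omega(|\phi(-r)|)$, where $\omega$ is a growth function, satisfies Assumption~\ref{A1} for a suitable feedback. Take
\begin{equation}\label{fb}
V(x)=x^2,\qquad q=4,\qquad k(z)=-\operatorname{sgn}(z)\,\omega(4|z|)-2z.
\end{equation}
Under~\eqref{raz} we have $|f|\leq\omega(2|x|)$. If $|\mathbf e|\leq|x|/2$, then $x+\mathbf e$ has the sign of $x$ and modulus at least $|x|/2$, so $\dot V\leq-2V$. Otherwise $|x|<2|\mathbf e|$ and $|x+\mathbf e|<3|\mathbf e|$, which gives
\[
\dot V+2V\leq8|\mathbf e|\,\omega(12|\mathbf e|)+32|\mathbf e|^2=:\chi(|\mathbf e|).
\]
This covers~\eqref{ex} and all the systems in Theorems~\ref{Th.osgood} and~\ref{Th.main}. Full resets also give condition (ii) of Theorem~\ref{Th.ZG} for every $\rho>0$. Hence the growth hypothesis cannot be removed from that theorem, whatever triggering rule, feedback law and impulse law are used instead.

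\subsection{The Critical Exponent and the Optimal Dwell Time}

Let $h^*(R)$ be the supremum of those $h$ for which every initial function with $\|\varphi\|_r\leq R$ admits a hybrid input with dwell time $h$ such that the solution of~\eqref{ex} tends to zero.

\begin{corollary}\label{Cor}
If $0\leq p\leq1$, then system~\eqref{ex} is GAS under Hybrid-EI with~\eqref{fb}, $g(x)=-x$ and $h=r/N$, for every positive integer $N$. If $p>1$, then no strategy with a dwell time makes it GAS, and
\[
h^*(R)=(\ln R)^{1-p+o(1)}\quad\text{as }R\to\infty.
\]
\end{corollary}

\begin{proof}
For $p\leq1$ we have $T\equiv\infty$, and Theorem~\ref{Th.pos}(b) applies by Subsection~\ref{Sub.ISS}. Let $p>1$. Theorem~\ref{Th.pos}(a) with $N=\lfloor r/T(R)\rfloor+1$ gives
\[
h^*(R)\geq(1+o(1))\,T(R)=(1+o(1))\,\frac{(\ln R)^{1-p}}{|b|(p-1)}.
\]
For the other direction, put $\ell(s)=\ln^p(e+s)$ and $F(z)=bz\,\ell(|z|)$. Then $\ell(2s)\leq2^p\ell(s)$ and $|b|\ell(|z|)\leq|F'(z)|\leq(1+p)|b|\ell(|z|)$, so Assumption~\ref{A3} holds. Apply Theorem~\ref{Th.main} to $\varphi(s)=Rs/r$. For every $\mu\in(0,p-1)$ and all large $R$, it gives $h^*(R)\leq(\ln(R/r))^{-\mu}$. In particular $h^*(R)\to0$, which excludes GAS.
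\end{proof}

\subsection{Comparison with the Razumikhin Criterion}

Suppose that condition (i) of Theorem~\ref{Th.ZG} is checked as in~\cite{ZG}, with $V=x^2$, for all states and samples of modulus at most $R$. Taking a zero sample, $|x(t)|=R$ and $x(t-r)=\operatorname{sgn}(b)x(t)$ forces $\bar c\geq2|b|\ln^p(e+R)$. For fixed $q$, condition (iii) then allows only $h=O((\ln R)^{-p})$. This verification gives no global dwell time for $0<p\leq1$, where Corollary~\ref{Cor} gives $h=r$. For $p>1$, it falls short of the optimum by a factor of at least $(\ln R)^{1+o(1)}$. The improvement has a price: Theorem~\ref{Th.pos} needs $h$ to divide the delay, whereas Theorem~\ref{Th.ZG} does not use the value of the delay. The impossibility results hold whether or not the delay is known.

\section{Conclusions}\label{Sec5}

For the class of fully actuated systems with constant commensurate delays and a given growth function, the Osgood condition decides whether every member can be globally stabilized by held inputs and impulses with a dwell time. For the time-invariant family~\eqref{ex}, the threshold is $p=1$, and above it periodic resets attain the optimal exponent of the semiglobal dwell time. Our time-invariant theorem does not cover nonlinearities such as $s\ln s\,(\ln\ln s)^2$, which violate the Osgood condition but grow more slowly than $s\ln^ps$ for every $p>1$. That case remains open, as do the thresholds for incommensurate and distributed delays.

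\end{document}
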